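# Jackknife model selection in singular analytic models: a tail threshold for asymptotic unbiasedness

Claude

*Autonomous unpublished manuscript*

**Keywords:** Jackknife; Kullback–Leibler divergence; Model selection; Singular model; Misspecification; Quasi-analytic class

## Abstract

The jackknife information criterion of Lee, Babu and Rao estimates the largest expected log likelihood of a candidate model. Its theory requires a unique interior maximizer with a nonsingular Hessian, and without these its bias can be of order $\sqrt n$. We consider compact models whose log likelihood is analytic in the parameter with radius $1/R(X)$, assuming an envelope with all moments and the tail condition $\sum_k 1/(k\|R\|_k)=\infty$. Under arbitrary singularity and misspecification, we show that (a) a modified likelihood estimator converges at the root-$n$ rate to a Kullback–Leibler minimizer, and (b) its jackknife log likelihood has bias $O(1/n)$ and is within $O(\log\log n)$ of the log likelihood at that minimizer. These statements are pointwise in the true distribution, and the bias bound cannot in general be made uniform. We also show that (c) the tail condition is sharp for regression on one tanh unit with a unit weight vector and a spherical log-concave covariate $Z\in\mathbb R^2$. In that model, a criterion with variance $O(n)$ that is asymptotically unbiased for all bounded regression functions exists if and only if
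$$\int^\infty r^{-2}\log\log\{1/P(|Z|\ge r)\}\,dr=\infty .$$
In particular, none exists for normal covariates.

## 1. Introduction

Let the data come from an unknown density $g$, and let $\{f_\theta\}$ be a candidate model. The Kullback–Leibler (KL) divergence is

$$D_{KL}[g;f_\theta]=E_g[\log g(X)]-K(\theta),\qquad K(\theta)=E_g[\log f_\theta(X)].$$

The candidate closest to $g$ is therefore the one with the largest value of $v=\max_\theta K(\theta)$. The maximized log likelihood $L(\hat\theta_n)$ overestimates $nv$. In regular models the excess is of constant order, like the penalties of Akaike (1973) and Takeuchi (1976). Accordingly, we call a statistic $T_n$ *asymptotically unbiased at $g$* if $E_gT_n-nv\to0$.

Lee, Babu and Rao (2012) proposed the jackknife statistic

$$J_n=nL(\hat\theta_n)-\sum_{i=1}^nL_{-i}(\hat\theta_{-i}),\tag{1}$$

where the subscript $-i$ marks deletion of the $i$th observation. Their aim was to compare separate families without knowing anything about $g$. Their theory assumes, however, that $K$ has a unique interior maximizer with a nonsingular Hessian, and this is itself an assumption about $g$.

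The assumption matters. Let $f_\theta=N_2((\cos\theta,\sin\theta),I)$ and $g=N_2(0,I)$. Then $EL(\hat\theta_n)-nv=\sqrt{\pi n/2}$, so $EJ_n-nv\sim\sqrt{\pi n/8}$. A bias of this order is typical when the closest density is not unique (Shapiro, 1991).

Later work does not fill this gap. Recent bias reduction results require a nonsingular Jacobian or a smooth functional (Lin et al., 2024; Chang and Kuchibhotla, 2026). The correction of Choi et al. (2026), which has the same target $v$, is derived from Wilks' theorem. Criteria for singular models address other targets: the predictive risk (Watanabe, 2010a; LaMont and Wiggins, 2015; Mitchell et al., 2022) or the marginal likelihood (Drton and Plummer, 2017). Watanabe's theory also assumes that the variance of the log likelihood ratio is controlled by its mean, and its learning curves can change otherwise (Watanabe, 2010b). On the negative side, Doss and Sethuraman (1989) and Hirano and Porter (2012) give obstructions to exact or locally uniform unbiasedness. These leave open whether asymptotic unbiasedness at every fixed $g$ is possible.

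We show that the answer depends on the tails of the data. For compact analytic models under a tail condition, formula (1) becomes asymptotically unbiased once $\hat\theta_n$ is replaced by a suitable near-maximizer of the likelihood. No identifiability, uniqueness, rank or variance condition is needed. The same estimator is asymptotically normal and has excess KL risk $O(1/n)$. The result covers curved exponential families with finite moments, and normal mixtures and tanh networks with bounded data.

In contrast, consider a single tanh unit with normal covariates and any sequence $r_n\to0$. No criterion with variance $O(n)$ has bias $O(r_n\sqrt n)$ at every $g$, and no estimator of $\theta$ has excess risk $O(r_n/\sqrt n)$ at every $g$. For this model with spherical log-concave covariates, we find the exact boundary between the two cases.

Several ideas are borrowed. Replacing a singular equation by a regular one built from its derivatives is called deflation in numerical analysis (Leykin et al., 2006). Our Theorem 1 adapts an argument from model theory (Wilkie, 1996; Jones and Wilkie, 2008). The closest statistical results restore pointwise root-$n$ rates in particular cases: correctly specified finite mixtures (Heinrich and Kahn, 2018) and moment conditions with a known form of degeneracy (Lee and Liao, 2018). Searching a countable list with a shrinking tolerance goes back to Cover (1973) and Dembo and Peres (1994), and the use of Baire category to Le Cam and Schwartz (1960).

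Section 2 gives the assumptions and finds a regular equation for a KL minimizer. Section 3 constructs the estimator, and Section 4 studies its jackknife. Section 5 proves the impossibility result and the threshold. Section 6 discusses limitations.

## 2. Preliminaries

Let $X_1,\dots,X_n$ be iid from $g$. Write $l_\theta=\log f_\theta$, $L(\theta)=\sum_il_\theta(X_i)$ and $K_n=L/n$. In regression, $f_\theta$ is a conditional density. The $L^q$ norm under $g$ is denoted by $\|\cdot\|_q$. Sections 2–4 use three conditions.

**(A1)** The function $l_\theta(x)$ is defined for $\theta\in\mathbb R^p$ and is $2\pi$-periodic in each coordinate of $\theta$.

**(A2)** There are measurable functions $R,h\ge1$ such that $\theta\mapsto l_\theta(x)$ extends holomorphically to $\{\max_j|\operatorname{Im}\theta_j|<1/R(x)\}$ and is bounded there by $h(x)$.

**(A3)** All moments of $h(X)$ and $R(X)$ are finite, and
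$$\sum_{k\ge1}\frac1{k\,\|R(X)\|_k}=\infty .$$

**Remark on (A1).** Periodicity is a convenient form of compactness. An interval is the image of an affine function of $\sin\theta$, and a sphere is parametrized by polar coordinates. Projecting a sphere gives a ball, and squaring its coordinates gives a simplex. Products of these sets are thus images of trigonometric polynomial maps, which change $R$ only by a constant factor. The resulting loss of identifiability and of rank is harmless here, so boundary maximizers are included.

**Remark on (A2) and (A3).** The series diverges if $R$ is bounded. It also diverges if $E\exp(e^{cR})<\infty$ for some $c>0$, since then $\|R\|_k=O(\log k)$. There are three main examples.

1. In a curved exponential family with an analytic map into the interior of the natural parameter space, $R$ is constant. It suffices that the sufficient statistic has all moments. Factor analysis and reduced rank regression, with variances bounded below, are of this kind.
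2. If $f_\theta(x)$ is positive and jointly analytic and $g$ has compact support, then $R$ and $h$ can be taken constant on that support. This covers normal mixtures with variances bounded below.
3. For normal regression of $Y$ on a tanh network in $Z$, with fixed architecture and bounded weights, take $R=C(1+|Z|)$ and $h=C(1+Y^2)$. For large $C$, the input to every unit stays in the strip $|\operatorname{Im}\zeta|\le\pi/4$, where tanh is bounded and Lipschitz.

We need two classical facts. For a positive, nondecreasing, log-convex sequence $(m_k)$, let $\mathcal C_m$ be the class of smooth functions that locally satisfy $|\partial^\alpha u|\le CA^{|\alpha|}|\alpha|!\,m_{|\alpha|}$ for some $C$ and $A$.

**(F1)** The class $\mathcal C_m$ contains the polynomials and is closed under sums, products and composition. The implicit function theorem holds within it (Komatsu, 1979).

**(F2)** If $\sum_k1/(k\,m_k^{1/k})=\infty$, then a function in $\mathcal C_m$ whose Taylor series at a point is zero vanishes near that point. This is the Denjoy–Carleman theorem.

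See Bierstone and Milman (2004, Section 4) for both.

A *differential polynomial* $F$ is a polynomial with rational coefficients in $\theta_1,\dots,\theta_p$ and finitely many symbols $\partial^\alpha u$. Substituting a smooth function $u$ gives a function $F[u]$ of $\theta$. A *system* is a $p$-tuple of differential polynomials. There are only countably many systems.

The score equation corresponds to the system $F[u]=\nabla u$. If $K(\theta)=v-\theta^4$ locally, it has a triple root, whereas $K'''=0$ has a simple one. If $K$ is constant, the equation $\theta=0$ has a simple root that is a maximizer. The next theorem shows that such a choice is always available.

**Theorem 1.** *Under (A1)–(A3), there are a global maximizer $z\in(-4,4)^p$ of $K$ and a system $F$ such that $F[K](z)=0$ and the Jacobian $\nabla F[K](z)$ is nonsingular.*

**Proof.** Let $\mathcal R$ be the ring of functions obtained by substituting $K$ in differential polynomials. It is closed under differentiation. Let $\mathcal Z$ be the set of global maximizers in $(-4,4)^p$, which is nonempty by (A1).

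Let $r\ge0$ be the largest integer for which some $G_1,\dots,G_r\in\mathcal R$ vanish at some $z\in\mathcal Z$ and have independent gradients there. We must show that $r=p$, so suppose $r<p$.

After reordering the coordinates, $\delta=\det(\partial G_i/\partial\theta_j)_{i,j\le r}$ is nonzero at $z$. Here $\delta=1$ if $r=0$. Near $z$, the common zero set of the $G_i$ is a graph $\{\varphi(y)\}$ over $y=(\theta_{r+1},\dots,\theta_p)$, with $z=\varphi(y_0)$. For $G\in\mathcal R$ and $k>r$, put
$$\mathcal D_kG=\det\frac{\partial(G_1,\dots,G_r,G)}{\partial(\theta_1,\dots,\theta_r,\theta_k)}\in\mathcal R .$$
Implicit differentiation gives
$$\frac{\partial}{\partial\theta_k}(G\circ\varphi)=\frac{\mathcal D_kG}{\delta}\circ\varphi .\tag{2}$$

Let $\mathcal I=\{G\in\mathcal R:G(z)=0\}$. If $G\in\mathcal I$, then $\mathcal D_kG\in\mathcal I$, because otherwise $G$ could be added to $G_1,\dots,G_r$. Suppose that, for every $G\in\mathcal I$, the derivatives of $G\circ\varphi$ up to order $j$ vanish at $y_0$. This holds for $j=0$, and (2) with Leibniz's rule carries it from $j$ to $j+1$. It therefore holds for every $j$.

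Since $\nabla K(z)=0$, we have $\mathcal D_kK\in\mathcal I$. By (2), the Taylor series of $K\circ\varphi-v$ at $y_0$ is zero.

Let $s$ bound the orders of the derivatives of $K$ that occur in $G_1,\dots,G_r$, and put $m_k=E[hR^{k+s}]$. This sequence is nondecreasing and log-convex. For $|\beta|\le s$ and $|\alpha|=k$, Cauchy's estimates give
$$|\partial^{\alpha+\beta}K|\le(k+s)!\,m_k\le2^{k+s}s!\,k!\,m_k .$$
By (F1), the functions $G_i$, $\varphi$ and $K\circ\varphi$ belong to $\mathcal C_m$. Moreover, $m_k\le\|hR^s\|_2\|R\|_{2k}^k$. The terms of the series in (A3) decrease, so its even terms have an infinite sum, and (F2) applies. Hence $K\circ\varphi=v$ near $y_0$.

Choose $y$ near $y_0$ whose first coordinate $c$ is rational. Then $\varphi(y)\in\mathcal Z$. The functions $G_1,\dots,G_r,\theta_{r+1}-c$ vanish at $\varphi(y)$, and their gradients are independent because $\delta\ne0$ there. This contradicts the maximality of $r$. □

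## 3. Deflated likelihood estimator

The system in Theorem 1 depends on $g$, but a suitable one can be found from the data. Fix a list $(F_j,B_j)_{j\ge1}$ of all pairs consisting of a system and a closed ball with rational center in $(-4,4)^p$ and rational radius in $(0,1]$. Let $2B_j$ be the concentric ball of twice the radius. For a smooth periodic function $u$, define
$$\Delta_j(u)=\Big(\max_{\theta\in2B_j}\|\nabla F_j[u](\theta)-I\|_{\rm op}-\tfrac12\Big)_++\min_{\theta\in B_j}\big\{|F_j[u](\theta)|+\max u-u(\theta)\big\}.$$
Thus $\Delta_j(u)=0$ means that the system is well conditioned on $2B_j$ and has a root in $B_j$ that maximizes $u$.

**Definition 1.** Fix $\gamma\in(0,1/2)$, and let $\hat\jmath$ be the least $j\le n$ with $\Delta_j(K_n)\le n^{-\gamma}$. Suppose that $\hat\jmath$ exists, that $F_{\hat\jmath}[K_n]$ has exactly one root in $2B_{\hat\jmath}$, and that $K_n$ at this root is at least $\max K_n-n^{-\gamma}$. Then the *deflated likelihood estimator* $\tilde\theta_n$ is this root. Otherwise it is the lexicographically first maximizer of $K_n$ in $[-\pi,\pi]^p$.

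The estimator is bounded and symmetric in the observations, and it does not use $h$ or $R$. We write $\tilde\theta_{-i}$ for the estimator computed without $X_i$. The notation $Y_n=O_*(a_n)$ means that $\|Y_n\|_q=O(a_n)$ for every finite $q$. All constants may depend on $g$.

**Lemma 1.** *Under (A1)–(A3), there is a global maximizer $\theta_g$ of $K$ with the following property. For each $N\ge2$, there are a separable Hilbert space $\mathbb H$ of periodic functions, a ball $\mathcal U\subset\mathbb H$ centered at $K$, and a map $\vartheta:\mathcal U\to\mathbb R^p$ such that:*

1. *$\vartheta(K)=\theta_g$, and both $\vartheta$ and $\Phi(u)=u(\vartheta(u))$ have bounded continuous derivatives up to order $N$;*
2. *the elements $\xi_i=l_\cdot(X_i)-K$ of $\mathbb H$ are centered, their norms have all moments, and $\bar\xi_n=K_n-K$ satisfies $\|\bar\xi_n\|_{\mathbb H}=O_*(n^{-1/2})$;*
3. *the event $\{K_n\in\mathcal U,\ \tilde\theta_n=\vartheta(K_n)\}$ has probability $1-O(n^{-A})$ for every $A$.*

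**Proof.** Take $F$ and $z$ from Theorem 1. Multiply $F$ by a rational matrix close to the inverse of its Jacobian at $z$, and take a small rational ball containing $z$. This gives an index $j$ with $\Delta_j(K)=0$. Let $j_*$ be the least such index. Let $\theta_g\in B_{j_*}$ be a root of $F_{j_*}[K]$ that maximizes $K$.

Let $\mathbb H$ be the periodic Sobolev space of order $s$. Choose $s$ so large that $\mathbb H$ embeds in $C^{s_0+N+1}$, where $s_0$ bounds the orders of the derivatives in $F_1,\dots,F_{j_*}$. Then $\Delta_1,\dots,\Delta_{j_*}$ are locally Lipschitz on $\mathbb H$. The maps $(u,\theta)\mapsto F_{j_*}[u](\theta)$ and $(u,\theta)\mapsto u(\theta)$ are of class $C^N$.

The implicit function theorem now gives $\vartheta$, and statement 1 holds on a small ball $\mathcal U$. Shrink $\mathcal U$ so that, for $u\in\mathcal U$, we have $\vartheta(u)\in2B_{j_*}$ and $\|\nabla F_{j_*}[u]-I\|_{\rm op}\le3/4$ on $2B_{j_*}$. Then $F_{j_*}[u]$ is injective on this convex set, so $\vartheta(u)$ is its only root there.

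Cauchy's estimates give $\|l_\cdot(X)\|_{\mathbb H}\le ChR^s$. Statement 2 follows from (A3) and the Marcinkiewicz–Zygmund inequality in Hilbert space.

Fix $\gamma'\in(\gamma,1/2)$. By Markov's inequality, $\|\bar\xi_n\|_{\mathbb H}\le n^{-\gamma'}$ with probability $1-O(n^{-A})$ for every $A$. On this event, for large $n$, we have $K_n\in\mathcal U$ and
$$\Delta_j(K_n)\ge\Delta_j(K)/2>n^{-\gamma}\qquad(j<j_*).$$
The functions $\Delta_{j_*}(u)$ and $\max u-\Phi(u)$ are locally Lipschitz and vanish at $K$. At $K_n$, both are therefore at most $Cn^{-\gamma'}\le n^{-\gamma}$. Hence $\hat\jmath=j_*$ and $\tilde\theta_n=\vartheta(K_n)$. □

**Theorem 2.** *Under (A1)–(A3), there is a function $\psi$ such that $\psi(X)$ is centered, has all moments, and*
$$\tilde\theta_n=\theta_g+\frac1n\sum_{i=1}^n\psi(X_i)+O_*(n^{-1}).\tag{3}$$
*In particular, $\sqrt n(\tilde\theta_n-\theta_g)$ has a centered, possibly degenerate, normal limit. Almost surely, $\tilde\theta_n\to\theta_g$ and $\max_i|\tilde\theta_{-i}-\theta_g|\to0$. With $\Lambda=-\nabla^2K(\theta_g)$, which may be singular,*
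$$nE[v-K(\tilde\theta_n)]\to\tfrac12E[\psi(X)^T\Lambda\psi(X)].$$

**Proof.** Put $\psi(X_i)=D\vartheta(K)\xi_i$. On the event in Lemma 1, the remainder in (3) is at most $C\|\bar\xi_n\|_{\mathbb H}^2$. On its complement, use the boundedness of $\tilde\theta_n$ and Hölder's inequality. This proves (3).

It follows that $E|\tilde\theta_n-\theta_g|^6=O(n^{-3})$ and $E\max_i|\tilde\theta_{-i}-\theta_g|^6=O(n^{-2})$. The Borel–Cantelli lemma gives the almost sure statements. The last limit follows from (3) and Taylor's formula, because $\nabla K(\theta_g)=0$ and the third derivatives of $K$ are bounded. □

## 4. Jackknife information criterion

**Definition 2.** The deflated jackknife log likelihood is
$$\tilde J_n=nL(\tilde\theta_n)-\sum_{i=1}^nL_{-i}(\tilde\theta_{-i}),$$
and the corresponding criterion is $-2\tilde J_n$.

More generally, let $V_n=K_n(\tilde\theta_n)$, and let $\bar V_m$ be the average of $V_m$ over all subsamples of size $m$. The jackknife of order $r$ (Schucany et al., 1971) is
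$$\tilde J_n^{(r)}=\frac n{r!}\sum_{s=0}^r(-1)^s\binom rs(n-s)^r\,\bar V_{n-s},$$
so that $\tilde J_n^{(1)}=\tilde J_n$.

**Theorem 3.** *Assume (A1)–(A3), and let $\sigma^2=\operatorname{Var}l_{\theta_g}(X)$.*

*(a) $E\tilde J_n=nv+O(n^{-1})$. For each fixed $r$, $E\tilde J_n^{(r)}=nv+O(n^{-r})$.*

*(b) There is a symmetric kernel $H$ with all moments and $E[H(x,X)]=0$ such that*
$$\tilde J_n=L(\theta_g)+\frac1{n-1}\sum_{i\ne j}H(X_i,X_j)+O_*(n^{-1/2}).$$

*(c) $\tilde J_n=L(\theta_g)+O(\log\log n)$ almost surely, $\operatorname{Var}\tilde J_n=n\sigma^2+O(\sqrt n)$, and $(\tilde J_n-nv)/\sqrt n$ converges in law to $N(0,\sigma^2)$.*

**Proof.** Apply Lemma 1 with $N=4r+2$, and expand $\Phi$ about $K$. There are bounded symmetric $k$-linear forms $A_k$ on $\mathbb H$ such that
$$V_n=v+\sum_{k=1}^{N-1}A_k[\bar\xi_n,\dots,\bar\xi_n]+O_*(n^{-N/2}).\tag{4}$$
Here the exceptional event is absorbed by Hölder's inequality, since $|V_n|\le n^{-1}\sum_ih(X_i)$. As $\nabla K(\theta_g)=0$, the chain rule gives $A_1[w]=w(\theta_g)$.

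(a) Expand $A_k[\bar\xi_n,\dots,\bar\xi_n]$ as $n^{-k}$ times a sum over $k$-tuples of indices. A tuple in which some index occurs exactly once has expectation zero. Every other tuple has at most $k/2$ distinct indices, and its expectation depends only on its pattern of ties. The expectation of each term in (4) is thus a polynomial in $1/n$ without constant term. Hence
$$EV_n=v+\sum_{j\ge1}a_jn^{-j}+O(n^{-N/2}),$$
where the sum is finite.

Now $E\tilde J_n^{(r)}$ is $n/r!$ times the $r$th backward difference of $n^rEV_n$. The $r$th difference of $n^{r-j}$ equals $r!$ for $j=0$, vanishes for $1\le j\le r$, and is $O(n^{-j})$ for $j>r$. The remainder contributes $O(n^{r+1-N/2})=O(n^{-r})$. This proves (a).

(b) We have $\tilde J_n=n^2V_n-n(n-1)\bar V_{n-1}$. Apply this linear operation to each term of (4). The remainder gives $O_*(n^{2-N/2})=O_*(n^{-1})$. The constant and linear terms give $nv+\sum_i\xi_i(\theta_g)=L(\theta_g)$.

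Put $H_{ij}=H(X_i,X_j)=A_2[\xi_i,\xi_j]$. The quadratic term gives
$$\sum_{i,j}H_{ij}-\sum_iH_{ii}-\frac{n-2}{n-1}\sum_{i\ne j}H_{ij}=\frac1{n-1}\sum_{i\ne j}H_{ij}.$$

For $k\ge3$, write $\Pi(w)=A_k[w,\dots,w]$ and $\zeta_i=(\bar\xi_n-\xi_i)/(n-1)$. This term gives
$$n\Pi(\bar\xi_n)-(n-1)\sum_i\{\Pi(\bar\xi_n+\zeta_i)-\Pi(\bar\xi_n)\}.$$
The first part is $O_*(n^{1-k/2})$. In the second, the terms linear in $\zeta_i$ cancel, because $\sum_i\zeta_i=0$. The terms of degree $j\ge2$ in $\zeta_i$ contribute $O_*(n^{2-j-(k-j)/2})$, which is also $O_*(n^{1-k/2})$. This proves (b).

(c) The second term in (b) is bounded in absolute value by
$$\frac Cn\Big(\Big\|\sum_i\xi_i\Big\|_{\mathbb H}^2+\sum_i\|\xi_i\|_{\mathbb H}^2\Big).$$
This is $O_*(1)$, which gives the variance formula and the normal limit. It is $O(\log\log n)$ almost surely, by the strong law and the law of the iterated logarithm for centered square integrable variables in Hilbert space (Ledoux and Talagrand, 1991, Chapter 8). The remainder in (b) tends to zero almost surely by the Borel–Cantelli lemma. □

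Theorem 3 allows the small penalties proposed by Lee, Babu and Rao to be used for singular, misspecified candidates.

**Proposition 1.** *Let finitely many models satisfy (A1)–(A3), and assign them distinct complexities $c_k$. Suppose that the KL-closest density in their union is unique $g$-almost everywhere. Let $C_n/\log\log n\to\infty$ and $C_n/n\to0$. Then, almost surely for all large $n$, minimizing $-2\tilde J_{n,k}+c_kC_n$ selects the least complex model containing that density.*

**Proof.** A model that does not contain the density has a smaller value of $v$, and so loses by an amount of order $n$. The remaining models have the same $L(\theta_g)$. By Theorem 3(c), their values of $\tilde J_n$ differ by $o(C_n)$. □

The randomization of Blanchet and Glynn (2015) removes the bias completely if the sample size may be random.

**Proposition 2.** *For a model satisfying (A1) and (A2), there is an estimator of $v$ with finite expected sample size that is exactly unbiased, with finite variance, at every $g$ satisfying (A3).*

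**Proof.** Let $\Gamma_k$ be $V_{2^k}$ minus the average of $V_{2^{k-1}}$ over the two halves of the sample. The constant and linear terms in (4) cancel, so $\|\Gamma_k\|_2=O(2^{-k})$. Draw $M\ge1$ independently of the data, with $P(M=k)=\pi_k\propto2^{-3k/2}$. The estimator $V_1+\Gamma_M/\pi_M$ has mean $\lim_kEV_{2^k}=v$. Its variance and expected sample size are finite, since $\sum_k4^{-k}/\pi_k$ and $\sum_k2^k\pi_k$ converge. □

## 5. When the tails are heavier

Condition (A3) excludes tanh networks with normal covariates. We now show that no method can cover that case.

Let $X=(Z,Y)$, where $Z=|Z|(\cos\phi,\sin\phi)$ is spherically symmetric in $\mathbb R^2$ and $P(Z=0)=0$. The candidate model is
$$Y\mid Z\sim N\big(\tanh(Z_1\cos\theta+Z_2\sin\theta),\,1\big).\tag{5}$$
The truth is $Y=\mu(Z)+\varepsilon$, with $\mu$ bounded and $\varepsilon\sim N(0,1)$ independent of $Z$. The law of $Z$ may be known. By spherical symmetry,
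$$K(\theta)=\text{const}-\tfrac12E\mu(Z)^2+S_\mu(\theta),\qquad S_\mu(\theta)=E\big[\mu(Z)\tanh(|Z|\cos(\phi-\theta))\big].\tag{6}$$

Put $Q(r)=-\log P(|Z|\ge r)\in[0,\infty]$ and
$$I(Z)=\int_1^\infty\frac{\log^+Q(r)}{r^2}\,dr .$$
Integrals of this type appear in the log log theorem of Levinson (1940). We have $I(Z)=\infty$ for bounded $Z$ and for $Q(r)=e^r-1$. We have $I(Z)<\infty$ for normal $Z$, and even for $Q(r)=\exp(r^\beta)-1$ with $0<\beta<1$.

**Theorem 4.** *Suppose $I(Z)<\infty$ in model (5). There is a segment of regression functions $\mu_t=ta+b$, $0\le t\le1$, with $|\mu_t|\le1$, for which the following holds. Write $E_t$, $K_t$ and $v(t)$ for the quantities under $\mu_t$. Let $0<r_n\to0$ and $1\le D_n=o(n)$.*

*(a) For every sequence of statistics $T_n$, the set of $t$ at which both*
$$\operatorname{Var}_tT_n=O(ne^{D_n})\quad\text{and}\quad E_tT_n-nv(t)=O\big(r_n\sqrt{n/D_n}\big)$$
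*hold is of first category in $[0,1]$.*

*(b) For every sequence of estimators $\check\theta_n$, the set of $t$ at which $E_t[v(t)-K_t(\check\theta_n)]=O(r_n/\sqrt n)$ is of first category in $[0,1]$.*

By Baire's theorem, each procedure fails at a dense set of fixed distributions. The choice $r_n=\sqrt{D_n/n}$ shows that even a variance of order $\exp(n^{0.99})$ does not permit a bounded bias at every $t$.

The proof uses three lemmas. The first two show that $S_\mu$ can be a step function with an arbitrarily narrow smooth transition.

**Lemma 2.** *For odd $k$, the number $\tau_k=E[e^{ik\phi}\tanh(|Z|\cos\phi)]$ is real and nonzero, and $\tau_{-k}=\tau_k$. For every $\rho\ge2$,*
$$|\tau_k|\ge\frac{P(|Z|\ge\rho)}{3\rho}\,e^{-2|k|/\rho}.$$

**Proof.** Put $y_j=\pi(j+\tfrac12)$. We use the expansions
$$\tanh x=\sum_{j\ge0}\frac{2x}{x^2+y_j^2},\qquad\frac{\cos\phi}{\cos^2\phi+\sinh^2\beta}=\frac2{\cosh\beta}\sum_{l\ge0}(-1)^le^{-(2l+1)\beta}\cos((2l+1)\phi).$$
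The second follows by taking the real part of a geometric series. For $r>0$, define $\beta_j$ by $\sinh\beta_j=y_j/r$. For odd $k>0$, the expansions give
$$\frac1{2\pi}\int_0^{2\pi}e^{\pm ik\phi}\tanh(r\cos\phi)\,d\phi=(-1)^{(k-1)/2}\sum_{j\ge0}\frac{2e^{-k\beta_j}}{\sqrt{r^2+y_j^2}}.$$
The sign does not depend on $r$, so there is no cancellation on averaging over $r=|Z|$.

Let $r\ge\rho\ge2$. The number of indices with $y_j\le2r/\rho$ is $\lfloor2r/(\pi\rho)+1/2\rfloor\ge r/(\pi\rho)$. For these indices, $y_j\le r$ and $\beta_j\le2/\rho$, so each summand is at least $\sqrt2\,e^{-2k/\rho}/r$. The bound follows since $\sqrt2/\pi>1/3$. □

Define $\rho(s)=\max\{1,\sup\{r:Q(r)\le s\}\}$. As $Q$ is left-continuous, for $r>1$ we have $r>\rho(s)$ if and only if $Q(r)>s$. Fubini's theorem gives
$$I(Z)=\int_1^\infty\frac{ds}{s\,\rho(s)}.\tag{7}$$

**Lemma 3.** *Suppose $I(Z)<\infty$. For every $c\in\mathbb R$ and $\ell\in(0,1)$, there is a bounded function $\mu$ such that $|S_\mu|\le1$ everywhere and $S_\mu(\theta)=\operatorname{sign}(\theta-c)$ for $\ell\le|\theta-c|\le1$.*

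**Proof.** Put $\rho_k=\min\{\rho(\sqrt k),\sqrt k\}$ and $\epsilon_k=4/\rho_k$. The sequence $\epsilon_k$ is nonincreasing, and (7) gives $\sum_k\epsilon_k/k<\infty$. In particular, $\epsilon_k\to0$. For large odd $k$, we have $P(|Z|\ge\rho_k)\ge e^{-\sqrt k}$, and Lemma 2 yields
$$e^{-k\epsilon_k}/|\tau_k|\le3\sqrt k\,e^{\sqrt k-2k/\rho_k}\le3\sqrt k\,e^{-\sqrt k}.\tag{8}$$

We use the infinite convolution of Ingham (1934). Let $U_j$ be independent and uniform on $[-1,1]$, and put $W=\sum_{j\ge j_0}(e\epsilon_j/j)U_j$. Choose $j_0$ so large that $|W|<\ell$.

Take $k$ large enough that $\epsilon_k\le1$. Every $j$ with $j_0\le j\le k\epsilon_k$ satisfies $ke\epsilon_j/j\ge e$, and so contributes a factor of modulus at most $e^{-1}$ to $Ee^{ikW}$. Therefore $|Ee^{ikW}|\le e^{j_0-k\epsilon_k}$.

The function $S(\theta)=E\operatorname{sign}\sin(\theta-c-W)$ has the required values. Its Fourier coefficients $\hat S_k$ vanish for even $k$ and satisfy $|\hat S_k|\le|Ee^{ikW}|$. By (8), the series
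$$\mu(Z)=\sum_{k\text{ odd}}\hat S_k\,\tau_k^{-1}e^{ik\phi}$$
converges absolutely and defines a bounded real function. Termwise integration gives $S_\mu=S$. □

The last lemma measures the bias caused by a corner of $v$. Its use of polynomial approximation follows the literature on nonsmooth functionals (Cai and Low, 2011).

**Lemma 4.** *Let $\mu_t=ta+b$ with $|a|\le1$. Suppose that, on an open interval,*
$$v(t)=\kappa(t)+\sum_jw_j|t-t_j|,\tag{9}$$
*where $\kappa$ is a quadratic polynomial, the $t_j$ are distinct points of the interval, and the $w_j>0$ are summable. Fix $j$, $C_0>0$ and $1\le D_n=o(n)$. There are $c>0$ and $\eta_n\to0$ such that, for all large $n$, every statistic with $\operatorname{Var}_{t_j}T_n\le C_0ne^{D_n}$ satisfies*
$$\sup_{|t-t_j|\le\eta_n}|E_tT_n-nv(t)|\ge c\sqrt{n/D_n}.$$

**Proof.** The likelihood ratio of $t_j+s$ to $t_j$ is
$$\exp\Big\{s\sum_ia(Z_i)\varepsilon_i-\frac{s^2}2\sum_ia(Z_i)^2\Big\}=\sum_{k\ge0}s^k\Xi_k .$$
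Conditionally on the $Z_i$, this is the generating series of the Hermite polynomials. It converges in $L^2$, with $E\Xi_k=0$ and $E\Xi_k^2\le n^k/k!$ for $k\ge1$. Hence
$$E_{t_j+s}T_n=\sum_{k\ge0}b_ks^k,\qquad b_k^2\le\frac{n^k}{k!}\operatorname{Var}_{t_j}T_n\quad(k\ge1).\tag{10}$$

Let $d=\lceil AD_n\rceil$, with $A\ge2$ to be chosen, and let $\eta_n=\sqrt{d/(4en)}$. For $k>d$, we have $(\eta_n\sqrt n)^k/\sqrt{k!}\le2^{-k}$. On $|t-t_j|\le\eta_n$, the function $E_tT_n$ is therefore within
$$\sqrt{C_0n}\,e^{D_n/2}2^{-d}\le\sqrt{C_0n}\,(\sqrt e/2)^d$$
of a polynomial of degree at most $d$.

We use two classical bounds on uniform approximation on $[-1,1]$ by polynomials of degree at most $d$. The error for $|x|$ is at least $c_0/d$ (Bernstein, 1914). The error for a $\lambda$-Lipschitz function is at most $C\lambda/d$ (Jackson's theorem; DeVore and Lorentz, 1993).

On our interval, $v(t)-w_j|t-t_j|$ is a quadratic polynomial plus a function whose Lipschitz constant is at most $\sum_{i:\,0<|t_i-t_j|\le\eta_n}w_i$. This sum tends to zero. For large $n$, the distance from $v$ to the polynomials of degree at most $d$ is thus at least $c_0w_j\eta_n/(2d)$. The supremum in the lemma is then at least
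$$\sqrt n\,\Big\{\frac{c_0w_j}{4\sqrt{ed}}-\sqrt{C_0}\,(\sqrt e/2)^d\Big\}.$$
Choose $A$ so that the second term is at most half the first for all $d\ge A$. □

**Proof of Theorem 4.** List the open intervals removed from $[0,1]$ in forming the Cantor set. Let $c_j$ and $\ell_j$ be the center and half-length of the $j$th interval, and let $t_j$ be the value of the Cantor function on it. The $t_j$ are the dyadic rationals in $(0,1)$.

Let $\nu_j$ be the function given by Lemma 3 for $(c_j,\ell_j)$, and put $S_j=S_{\nu_j}$. Define
$$w_j=\frac{2^{-j}}{1+\sup|\nu_j|},\qquad\mu_t=\sum_{j\ge1}w_j(t-t_j)\nu_j .$$
Then $\mu_t=ta+b$ with $|a|\le1$ and $|\mu_t|\le1$. By (6),
$$K_t(\theta)=\kappa(t)+\sum_jw_j(t-t_j)S_j(\theta)\tag{11}$$
for a quadratic polynomial $\kappa$.

Given $t$, take a point $\theta_t$ of the Cantor set at which the Cantor function equals $t$. By monotonicity, $S_j(\theta_t)=\operatorname{sign}(\theta_t-c_j)=\operatorname{sign}(t-t_j)$ whenever $t_j\ne t$. So $\theta_t$ maximizes every term in (11), and (9) holds on $[0,1]$. Thus $v$ has a dense set of corners.

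(a) For a positive integer $C$, let $\mathcal F_C$ be the set of $t$ such that, for all $n\ge C$,
$$\operatorname{Var}_tT_n\le Cne^{D_n},\qquad|E_tT_n-nv(t)|\le Cr_n\sqrt{n/D_n}.$$
The variance equals $\frac12E_t(T_n-T_n')^2$ for an independent copy $T_n'$, so it is lower semicontinuous in $t$ by Fatou's lemma. If it is finite at one point, the expansion (10) about that point shows that $E_tT_n$ is continuous everywhere. Hence $\mathcal F_C$ is closed.

If $\mathcal F_C$ had an interior point, it would contain a neighborhood of some $t_j$. Lemma 4 would then give $c\le Cr_n$ for all large $n$, which is false. Each $\mathcal F_C$ is therefore nowhere dense, and the set in (a) is their union.

(b) The risk $e_n(t)=E_t[v(t)-K_t(\check\theta_n)]$ is continuous in $t$. Put $\eta=1/(2\sqrt n)$. The sample laws at $t_j\pm\eta$ have KL divergence at most $2n\eta^2=1/2$, so their total variation distance is at most $1/2$ by Pinsker's inequality. Every term of the difference between (9) and (11) is nonnegative. Keeping only the $j$th term gives
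$$e_n(t_j+\eta)+e_n(t_j-\eta)\ge w_j\eta\,\big\{2-E_{t_j+\eta}S_j(\check\theta_n)+E_{t_j-\eta}S_j(\check\theta_n)\big\}\ge\frac{w_j}{2\sqrt n}.$$
The closed set $\{t:e_n(t)\le Cr_n/\sqrt n\text{ for all }n\ge C\}$ therefore contains no neighborhood of any $t_j$, and is nowhere dense. Taking the union over $C$ proves (b). □

Together, the positive and negative results give an exact threshold.

**Theorem 5.** *In model (5), suppose that $Q$ is convex, as it is when the spherical covariate $Z$ has a log-concave density. The following are equivalent.*

*(a) $I(Z)=\infty$.*

*(b) Some sequence of statistics is asymptotically unbiased, with variance $O(n)$, for every bounded $\mu$.*

*(c) Some sequence of estimators satisfies $E[v-K(\check\theta_n)]=O(1/n)$ for every bounded $\mu$.*

*When they hold, $\tilde J_n$ satisfies (b) and $\tilde\theta_n$ satisfies (c).*

**Proof.** If (a) fails, so do (b) and (c), by Theorem 4 with $D_n=1$ and $r_n=n^{-1/2}$.

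Suppose (a) holds. Conditions (A1) and (A2) hold with $R=2(1+|Z|)$ and $h=C(1+Y^2)$. Since $Q$ is convex and $Q(0)=0$, we have $\rho(\lambda s)\le\lambda\rho(s)$ for $\lambda\ge1$. If $\mathcal E$ is standard exponential, then $\max(1,|Z|)$ has the law of $\rho(\mathcal E)$, and $\rho(\mathcal E)\le\rho(k)(1+\mathcal E/k)$. As $\|\mathcal E\|_k\le k$, we obtain $\|R\|_k\le8\rho(k)$. Now (7) gives (A3), and Theorems 2 and 3 apply. □

**Remark on the rates.** When $|Z|$ has all moments, the rates in Theorem 4(b), and in Theorem 4(a) with $D_n=1$, are sharp. Comparing the maximum likelihood estimator with the nearest maximizer of $K$ gives
$$v-K(\hat\theta_n)\le\sup_\theta|K_n'(\theta)-K'(\theta)|\cdot\operatorname{dist}(\hat\theta_n,\arg\max K).$$
The first factor is $O_*(n^{-1/2})$. The second is bounded and tends to zero almost surely. Hence the excess risk is $o(n^{-1/2})$ in $L^2$ for each $\mu$. Fitting on half of the sample and evaluating on the other half then gives a criterion with bias $o(\sqrt n)$ and variance $O(n)$.

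## 6. Discussions

Under (A1)–(A3), ties, boundaries and singular information do not prevent asymptotically unbiased estimation of the minimum KL divergence, up to the term common to all candidates. Some KL minimizer always solves a regular estimating equation, and the ordinary jackknife works once that equation has been found. The obstruction in Section 5 has a different source. Rare, large covariates allow the expected log likelihood to be flat on one interval and not on another, although the log likelihood of each observation is analytic.

The positive results are pointwise in $g$, as are those of Lee, Babu and Rao, and the cautions of Leeb and Pötscher (2005) about procedures with a preliminary test apply. This restriction is unavoidable in general. In model (5), even with bounded covariates, the family $\mu_t=t\cos\phi$ has $v(t)=\kappa(t)+\tau_1|t|$. By Lemma 4, every criterion with variance $O(n)$ at $t=0$ has bias at least $c\sqrt n$ along some sequence $t_n\to0$.

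Two further limitations remain. The search in Definition 1 establishes existence, and we make no claim about its computational cost or its accuracy at moderate sample sizes. Also, the equivalence in Theorem 5 is proved only for model (5) with convex $Q$. For irregular tails, (A3) may fail while $I(Z)=\infty$, and our results do not decide that case.
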